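# A Short Proof of the Bahadur Representation for the Local Linear *M*-Estimator Under α-mixing Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng and De Gooijer (2005) stated a strong Bahadur representation for the multivariate local linear *M*-estimator with a Lipschitz score and a polynomially α-mixing sample. We give a short proof that uses no coupling, no discretization of the parameter space and no fixed point theorem. Morrey's inequality reduces the uniform estimate to a tail bound at a single parameter value. The printed statement needs three repairs, and examples show that it is false if any one is omitted: a density factor in the leading term, a bound on the bias, and a bound on the joint densities of the covariates. With these repairs we obtain the printed remainder, or a smaller one, in all dimensions and with no further restriction on mixing rates or moments. Without the two bounds we obtain a larger, explicit remainder. As in the original proof, the estimator is a root of the estimating equations near the true value. For a convex loss and a nonnegative kernel it is the global minimizer.

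*AMS subject classification:* 62G20, 62G05.

*Key words and phrases:* Bahadur representation; Local linear fit; Morrey's inequality; Strong mixing.

## 1 Introduction

Let $(X_i,Y_i)$, $i\ge1$, be a strictly stationary sequence in $\mathbb R^d\times\mathbb R^p$ with α-mixing coefficients $\alpha(j)$ and marginal law that of $(X,Y)$. A measurable loss $\rho$ determines the regression function
$$m(t)=\arg\min_{a\in\mathbb R^p}\mathbb E\big(\rho(a,Y)\mid X=t\big).\tag{1.1}$$
Fix a point $x$ at which $m$ is differentiable, a kernel $K$ and a bandwidth $h=h_n$. Put $N=nh^d$, $z_i=(X_i-x)/h$, $K_i=K(z_i)$ and $w_{n,i}=K_i/\sum_{j\le n}K_j$. The local linear *M*-estimator is
$$(\hat m(x),\hat m'(x))=\arg\min_{(a,b)}\sum_{i=1}^n w_{n,i}\,\rho\big(a+b(X_i-x),Y_i\big).\tag{1.2}$$

A Bahadur representation approximates such an estimator by a linear statistic, with a rate for the error. Hong (2003) obtained one for univariate independent data, and Honda (2000) treated conditional quantiles under mixing. Cheng and De Gooijer (2005), called CG below, considered arbitrary $d$ and $p$, with $\alpha(j)=O(j^{-\theta})$. Write $\hat\beta=\mathrm{vec}\big(\hat m(x)-m(x),\,h(\hat m'(x)-m'(x))\big)$. Their Theorem 2.1 asserts that, under Conditions A1–A9 of Section 2 and with $H$ and $\eta_{n,i}$ as defined there,
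$$\sqrt N\hat\beta=-H^{-1}\sqrt N\sum_{i=1}^nw_{n,i}\eta_{n,i}+O\Big(\varepsilon_n+\frac{\log n}{\sqrt N}\Big)\quad\text{a.s.},\tag{1.3}$$
where
$$\varepsilon_n=\Big(n^{\frac32-\frac1{2\theta}}\,N^{-\frac{\theta^2-1}{2\theta}}\Big)^{\frac1{(p+1)d}}(\log n)^{\frac2{(p+1)d}+\frac12}.$$
Their argument combines a grid of parameter values, Liebscher's (1996) inequality, two coupling constructions and an existence theorem for nonlinear equations. The closest later work that we know is Kong, Linton and Xia (2010). Their representation is uniform in $x$, but it is for $p=1$, and its mixing condition becomes stronger as the number of parameters grows. Its proof uses Bradley's coupling and a multi-scale discretization.

In this paper we give a shorter proof. First we must say plainly that (1.3) is false as printed, for three separate reasons.

1. The leading term must be multiplied by $f_n=h^{-d}\mathbb EK_1$, which tends to the density of $X$ at $x$. CG themselves use an equivalent normalization when they derive their Corollary 2.2.
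2. The bias must not exceed the stochastic error. Their Lemma 3.2 uses this without stating it.
3. A restriction on the joint law of the covariates is needed. Their Lemma 3.2 assumes one (Condition A10), but the theorem does not list it.

Kong, Linton and Xia (2010) have the corresponding normalization and assumptions. We prove (1.3) with these three repairs and with the printed $\varepsilon_n$. We also give the remainder under A1–A9 alone. Our comments concern the 2005 discussion paper; we have not compared the journal version of 2009.

The main step is to bound the gradient of the centred score, which exists almost everywhere because the score is Lipschitz. Morrey's inequality controls the oscillation of a function by an integral of its gradient, and the expectation of that integral involves only one parameter value at a time. A single tail inequality then does all the probabilistic work.

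The tools have precedents. Bounding a random field by a Sobolev embedding is a known device; see Kunita (1990) and, for estimation, Yoshida (2011). We apply it to the excess of the gradient over its typical size, which preserves the logarithmic factor in (1.3). Our tail inequality is of the Fuk–Nagaev type found in Rio (2017, Theorem 6.2), and we prove it directly with the standard exponential martingale. The radial argument that locates the root follows CG and Jurečková and Sen (1996). Kuchibhotla (2018) gives related deterministic reductions for twice differentiable losses.

Section 2 contains the theorem and its proof. Section 3 shows that the repairs are necessary. The two general inequalities that we use are proved in the Appendix.

We write $\psi(a,y)=\partial\rho(a,y)/\partial a$ and $G(a,t)=\mathbb E(\psi(m(x)+a,Y)\mid X=t)$. The first and second derivatives of $G$ in $a$ are $G_1$ and $G_2$. The letter $C$ denotes nonrandom constants that may change from line to line, and $n$ is always taken large enough. CG evaluate the kernel at $-z_i$ in the weights. We use $z_i$, which matches their matrix $H$; reflecting $K$ preserves all the conditions.

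## 2 Main Result and Its Proof

The following nine conditions are those of CG, with their numbering.

**A1.** $X$ has a density $f$ that is continuous and positive at $x$.

**A2.** $K$ is bounded, vanishes outside $[-1,1]^d$ and has integral one.

**A3.** $\alpha(j)=O(j^{-\theta})$ and $\sqrt N\asymp n^\gamma$, where $\theta>6$ and $\frac6{6+\theta}<\gamma<\frac12$.

**A4.** $G_2$ is bounded near $(0,x)$.

**A5.** $\int zK(z)dz=0$, the matrices $\int zz^TK(z)dz$ and $G_1(0,x)$ are positive definite, and $G_1$ is continuous near $(0,x)$.

**A6.** $\psi(a,y)$ is Lipschitz in $a$, with a constant that does not depend on $y$.

**A7.** For some $r>4$, $\mathbb E(\|\psi(m(x)+a,Y)\|^r\mid X=t)$ is bounded for $(a,t)$ near $(0,x)$.

**A8.** $\theta>\frac{4r+2}{r-4}$.

**A9.** $\frac{4r-2+\theta}{4r-6+(r-2)\theta}<\gamma<\frac12$.

Condition A8 only says that the interval in A9 is nonempty. Since $\theta>6$ and $\gamma<1/2$, Conditions A3 and A9 give, respectively,
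$$\gamma\theta>3\qquad\text{and}\qquad\gamma(r-2)\theta>\theta+2r.\tag{2.1}$$

Let $D=p(d+1)$, $A_i=\binom1{z_i}\otimes\mathrm{Id}_p$ and $m_i=m(x)+hm'(x)z_i$. In the variable $\beta=\mathrm{vec}(a-m(x),h(b-m'(x)))\in\mathbb R^D$, the criterion in (1.2) is $Q_n(\beta)/\hat f_n$, where $\hat f_n=N^{-1}\sum_iK_i$ and
$$Q_n(\beta)=\frac1N\sum_{i=1}^nK_i\,\rho(m_i+A_i^T\beta,Y_i),\qquad S_n(\beta)=\nabla Q_n(\beta)=\frac1N\sum_{i=1}^nK_iA_i\psi(m_i+A_i^T\beta,Y_i).$$
As in CG, $\eta_{n,i}=A_i\psi(m_i,Y_i)$ and
$$H=\int\begin{pmatrix}1&z^T\\z&zz^T\end{pmatrix}\otimes G_1(hm'(x)z,x+hz)\,f(x+hz)K(z)\,dz.$$
The bias is $b_n=\|\mathbb ES_n(0)\|$. The two additional conditions are as follows.

**B1.** The pairs $(X_1,X_{j+1})$, $j\ge2$, have joint densities with a common bound.

**B2.** $b_n=O(\sqrt{\log n/N})$.

Condition B1 is the second half of A10 in CG. Given B1, the conclusion of their Lemma 3.2 implies B2, by Lemma 2.3 below. So neither condition goes beyond what their proof uses.

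Put $\kappa_n=1$ if B1 holds and $\kappa_n=h^{-d/\theta}$ otherwise. Define
$$s_n=\sqrt{\frac{\kappa_n\log n}N},\qquad\delta_n=b_n+s_n,\qquad q=\max\{\theta+2,\,D+1\},\qquad\tau_n=\Big(\frac{n^3}{N^{\theta+1}}\Big)^{1/q}.$$
By (2.1), $s_n\to0$ and $\tau_n\to0$.

**Theorem 2.1.** *Under A1–A9 there is a constant $c>0$ such that the following statements hold almost surely for all large $n$.*

*(i) Every minimizer of $Q_n$ over the ball $\|\beta\|\le c$ is an interior point, and hence a root of $S_n$. If $K\ge0$ and $\rho(\cdot,y)$ is convex, these points are exactly the global minimizers in (1.2).*

*(ii) Every root $\hat\beta$ of $S_n$ in this ball satisfies*
$$\sqrt N\hat\beta=-f_nH^{-1}\sqrt N\sum_{i=1}^nw_{n,i}\eta_{n,i}+r_n,\qquad r_n=O\big(\sqrt N\,\delta_n(\delta_n+\tau_n)\big).\tag{2.2}$$

*(iii) If B1 and B2 also hold, then*
$$r_n=O\Big(\tau_n\sqrt{\log n}+\frac{\log n}{\sqrt N}\Big)=O\Big(\varepsilon_n+\frac{\log n}{\sqrt N}\Big).\tag{2.3}$$

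**Proof.** Conditions A6 and A7 allow differentiation under the expectation in (1.1), so $G(m(t)-m(x),t)=0$ for $t$ near $x$. Also, $G(\cdot,t)$ is Lipschitz, and
$$\mathbb ES_n(\beta)=h^{-d}\,\mathbb E\big[K_1A_1G(hm'(x)z_1+A_1^T\beta,X_1)\big].$$
Taking $\beta=0$ gives
$$b_n\le C\sup_{z\in[-1,1]^d}\|m(x+hz)-m(x)-hm'(x)z\|\to0,\tag{2.4}$$
so $\delta_n\to0$. By A4 and Taylor's formula, $\|\mathbb ES_n(\beta)-\mathbb ES_n(0)-H\beta\|\le C\|\beta\|^2$ on a fixed ball about $0$. Adding Lemma 2.4 below, we have on that ball
$$\|S_n(\beta)-S_n(0)-H\beta\|\le C\|\beta\|^2+C(s_n+\tau_n)\big(\|\beta\|+n^{-1}\big).\tag{2.5}$$
Lemma 2.3 below, applied to $K_i$ and to the coordinates of $K_i\eta_{n,i}$, gives
$$|\hat f_n-f_n|\le Cs_n,\qquad\|S_n(0)\|\le C\delta_n.\tag{2.6}$$
The rest of the argument is deterministic.

By A1 and A5, $f_n\to f(x)>0$ and $H$ tends to a positive definite matrix. Hence $\beta^TH\beta\ge3\lambda\|\beta\|^2$ for some $\lambda>0$. Choose $c$ so small that (2.5) holds for $\|\beta\|\le c$ and its constant satisfies $Cc\le\lambda$. Eventually $C(s_n+\tau_n)\le\lambda$ and $n^{-1}\le\delta_n$, so
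$$\beta^TS_n(\beta)\ge\|\beta\|\big(\lambda\|\beta\|-C\delta_n\big),\qquad\|\beta\|\le c.$$
Thus, in the shell $C\delta_n/\lambda<\|\beta\|\le c$, the score has no root and $Q_n$ increases strictly along rays. The minimum over the ball is therefore attained only in its interior. If $Q_n$ is convex, it continues to increase along rays outside the ball. Since $\hat f_n>0$, this proves (i).

Every root in the ball has $\|\hat\beta\|\le C\delta_n$. Substituting it into (2.5) gives
$$\hat\beta=-H^{-1}S_n(0)+O\big(\delta_n(\delta_n+\tau_n)\big).$$
By (2.6), $S_n(0)=\hat f_n\sum_iw_{n,i}\eta_{n,i}=f_n\sum_iw_{n,i}\eta_{n,i}+O(s_n\delta_n)$. This proves (ii).

Under B1 and B2 we have $\delta_n=O(\sqrt{\log n/N})$, which gives the first bound in (2.3). For the second, note that $\tau_n\asymp n^{-(2\gamma\theta+2\gamma-3)/q}$.

If $q=\theta+2$, then $\gamma\theta>3$ gives $\tau_n=O(N^{-1/2})$. Otherwise $q=pd+p+1\le2(p+1)d$, and
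$$\tau_n\le Cn^{-\frac{\gamma\theta-3/2+\gamma}{(p+1)d}},\qquad\varepsilon_n\ge C^{-1}n^{-\frac{\gamma\theta-3/2+(1/2-\gamma)/\theta}{(p+1)d}}.$$
Since $(1/2-\gamma)/\theta<\gamma$, we get $\tau_n\sqrt{\log n}=o(\varepsilon_n)$. □

**Corollary 2.2.** *Assume A1–A9 and B1. Let $m$ have bounded second derivatives near $x$, and let $nh^{d+4}=O(\log n)$. Then (2.3) holds. If moreover $p(d+1)\le\theta+1$, then $r_n=O(\log n/\sqrt N)$ almost surely.*

**Proof.** By (2.4), $b_n=O(h^2)$, which gives B2. The last assumption means that $q=\theta+2$, so $\tau_n=O(N^{-1/2})$. □

It remains to prove the two lemmas. They rest on the following inequalities, both proved in the Appendix. Let $I_i$ be the indicator of $z_i\in[-1,1]^d$. By A1, $\mathbb EI_i\le Ch^d$.

**Lemma A.** *Assume A1 and A3, and let $r>4$. Let $V_i=v(X_i,Y_i)$ be real, vanish when $I_i=0$, and satisfy $|V_i|\le T$ and $\mathbb E|V_i|^r\le Lh^d$. Then, for all $t\ge s_n$,*
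$$\mathbb P\Big(\Big|\frac1N\sum_{i=1}^n(V_i-\mathbb EV_i)\Big|>Ct\Big)\le Cn\Big(\frac{T\log n}{Nt}\Big)^{\theta+1}.$$
*Here $v$ and $T$ may depend on $n$. The constant $C$ may depend on $L$, but not otherwise on $v$, $T$ or $t$.*

**Lemma B** (Morrey). *Let $R$ be a real Lipschitz function on a closed ball $B\subset\mathbb R^D$ of radius $\delta$, and let $q>D$. Then*
$$\sup_{u,v\in B}|R(u)-R(v)|\le\frac{4q\delta}{q-D}\Big(\frac1{|B|}\int_B\|\nabla R\|^q\Big)^{1/q}.$$

**Lemma 2.3.** *Assume A1, A3 and A9, with $r>4$. Let $V_i=v_n(X_i,Y_i)$ be real, vanish when $I_i=0$, and satisfy $\mathbb E|V_i|^r=O(h^d)$. Then, almost surely for all large $n$,*
$$\Big|\frac1N\sum_{i=1}^n(V_i-\mathbb EV_i)\Big|\le Cs_n.$$

**Proof.** Truncate at $T=n^{\gamma-2/\theta}$. By Markov's inequality,
$$\mathbb P\big(\max_{i\le n}|V_i|>T\big)\le CNT^{-r}\le Cn^{-\gamma(r-2)+2r/\theta},$$
which is summable by (2.1). Truncation changes the mean of $N^{-1}\sum_iV_i$ by at most $CT^{1-r}=C(T/N)NT^{-r}=O(N^{-1/2})$. For the truncated variables, Lemma A with $t=s_n\ge N^{-1/2}$ gives the bound $Cn(n^{-2/\theta}\log n)^{\theta+1}$, which is also summable. The Borel–Cantelli lemma completes the proof. □

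**Lemma 2.4.** *Assume A1–A3, A6, A7 and A9, and let $R_n$ be a coordinate of $S_n-\mathbb ES_n$. Then, almost surely for all large $n$,*
$$|R_n(\beta)-R_n(0)|\le C(s_n+\tau_n)\big(\|\beta\|+n^{-1}\big)\qquad\text{for all }\|\beta\|\le1.$$

**Proof.** Write $R_n=N^{-1}\sum_i(\phi_i-\mathbb E\phi_i)$. By A2 and A6, $\phi_i$ is Lipschitz in $\beta$ with constant $CI_i$. Lemma 2.3, applied to $I_i$, shows that almost surely $R_n$ is eventually Lipschitz with a nonrandom constant $C_0$.

A Lipschitz function is differentiable almost everywhere (Rademacher's theorem; Evans and Gariepy, 1992, Section 3.1). So by Fubini's theorem and dominated convergence, for almost every $\beta$,
$$\nabla R_n(\beta)=\frac1N\sum_{i=1}^n\big(\nabla\phi_i(\beta)-\mathbb E\nabla\phi_i(\beta)\big)\quad\text{a.s.}$$
Each coordinate of $\nabla\phi_i(\beta)$ is a function of $(X_i,Y_i)$ bounded by $CI_i$, so Lemma A applies to it. Put $g_n=\min\{\|\nabla R_n\|/C_0,1\}$. After enlarging $C_0$, we obtain
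$$\mathbb P(g_n(\beta)>t)\le Cn\Big(\frac{\log n}{Nt}\Big)^{\theta+1},\qquad t\ge s_n.$$
Since $q\ge\theta+2$, integration over $t$ gives
$$\mathbb E(g_n(\beta)-s_n)_+^q\le\int_{s_n}^1qt^{q-1}\,\mathbb P(g_n(\beta)>t)\,dt\le Cn\Big(\frac{\log n}N\Big)^{\theta+1}.$$

To handle all radii at once, define
$$J_n=\int_{\|v\|\le2}\frac{(g_n(v)-s_n)_+^q}{(\|v\|+n^{-1})^D}\,dv.$$
The weight $(\|v\|+n^{-1})^{-D}$ has total mass $O(\log n)$, so $\mathbb EJ_n\le C\tau_n^q\,n^{-2}(\log n)^{\theta+2}$. By Markov's inequality and the Borel–Cantelli lemma, $J_n\le\tau_n^q$ eventually, almost surely.

Now take $\|\beta\|\le1$, and let $B$ be the ball about $0$ of radius $\delta=\|\beta\|+n^{-1}$. On $B$ the weight is at least $(2\delta)^{-D}$, so the average of $(g_n-s_n)_+^q$ over $B$ is at most $CJ_n\le C\tau_n^q$. Moreover,
$$\|\nabla R_n\|=C_0g_n\le C_0\big(s_n+(g_n-s_n)_+\big)\quad\text{almost everywhere.}$$
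Lemma B therefore gives $|R_n(\beta)-R_n(0)|\le C\delta(s_n+\tau_n)$. □

## 3 Some Counterexamples

This section is not needed for the proof. It shows that none of the three repairs can be dropped.

Take $d=p=1$, $x=0$, $\rho(a,y)=(a-y)^2/2$, $K=\frac12\mathbf 1_{[-1,1]}$, $h=n^{-1/10}$ and $\theta=r=20$. Then $\gamma=0.45$ and $\varepsilon_n=O(n^{-3})$, so the printed remainder is $O(\log n/\sqrt N)$. Let $Y_i=m(X_i)+e_i$, where the $e_i$ are independent standard normal variables, independent of $(X_i)$. In each example $X_i$ is uniform on an interval centred at $0$, and A1–A9 hold.

Put $\hat H=N^{-1}\sum_iK_iA_iA_i^T$ and $\nu_k=\sum_iw_{n,i}z_i^k$. Here $H=f(0)\,\mathrm{diag}(1,1/3)$, and $\hat H\to H$ by Lemma 2.3. Since $S_n(0)=-\hat H\hat\beta$, the second coordinate of the remainder in (2.2) is
$$r_{n,2}=\sqrt N\big[-3\nu_1\hat\beta_1+(1-3\nu_2)\hat\beta_2\big].\tag{3.1}$$
If $m=0$, then B2 holds and, given $(X_i)$, the vector $\sqrt N\hat\beta$ is centred normal with covariance $\frac12\hat H^{-1}$.

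**Example 3.1** (the factor $f_n$). Let the $X_i$ be independent and uniform on $[-1,1]$, and let $m=0$. Then B1 and B2 hold, and $f_n=1/2$. By Theorem 2.1, the leading term in (1.3) equals $2\sqrt N\hat\beta+o(1)$. The remainder in (1.3) is thus $-\sqrt N\hat\beta+o(1)$, which has a nondegenerate normal limit.

In the next two examples $f_n=1$, so (1.3) and (2.2) have the same leading term.

**Example 3.2** (Condition B2). Let the $X_i$ be independent and uniform on $[-\frac12,\frac12]$, and let $m(t)=t^2$. Then B1 holds, $\mathbb ES_n(0)=-(h^2/3,0)^T$ and $s_n=o(h^2)$. Hence $\hat\beta/h^2\to(1/3,0)^T$.

By the central limit theorem, $\sqrt N\nu_1$ is asymptotically normal with mean $0$ and variance $1/6$, and $\sqrt N(1-3\nu_2)=O_P(1)$. By (3.1), $r_{n,2}/h^2$ has a nondegenerate normal limit. As $h^2=n^{-0.2}$ and $\sqrt N=n^{0.45}$, the bound (2.3) fails.

**Example 3.3** (Condition B1). Let $m=0$ and $\sigma=1/42$. We use a chain of the kind studied by Doukhan, Massart and Rio (1994). Let $\xi_i$ have density proportional to $|t|^\sigma$ on $[-\frac12,\frac12]$, let $\upsilon_i$ be uniform on $[0,1]$, and let $X_0$ be uniform on $[-\frac12,\frac12]$, all independent. Put $X_i=\xi_i$ if $\upsilon_i\le|X_{i-1}|^\sigma$, and $X_i=X_{i-1}$ otherwise. The uniform law is invariant for this chain.

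To check A3, run a second chain from an independent uniform point $X_0'$, using the same $(\xi_i,\upsilon_i)$. Suppose that none of $X_0,X_0',\xi_1,\dots,\xi_j$ lies in $[-t,t]$. Then the chains merge by time $j$ if $\upsilon_i\le t^\sigma$ for some $i\le j$. Hence $\alpha(j)\le Cjt+(1-t^\sigma)^j$, and $t=j^{-21}$ gives $\alpha(j)=O(j^{-20})$.

Let $M$ be the number of holding intervals spent in $[-h,h]$ during times $1,\dots,n$. Then $\mathbb EM\le1+n\,\mathbb P(|\xi_1|\le h)=O(Nh^\sigma)$. Given $(|X_i|)$ and the jump times, $\nu_1=\sum_{k\le M}\pm c_k$ with independent symmetric signs. Here $\sum_kc_k=\sum_iw_{n,i}|z_i|\to1/2$ by Lemma 2.3, and $\sum_kc_k^2\ge(\sum_kc_k)^2/M$. The Markov and Paley–Zygmund inequalities therefore give $|\nu_1|\ge C^{-1}(Nh^\sigma)^{-1/2}$ with probability bounded away from zero.

Given $(X_i)$, the variable (3.1) is centred normal with variance at least $\nu_1^2/C$. So $|r_{n,2}|\ge C^{-1}n^{1/840}/\sqrt N$ with probability bounded away from zero, and (2.3) fails.

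**Remark.** For a nonconvex loss, Theorem 2.1 concerns roots near the true value, as does the proof in CG. This restriction is also necessary. Take the data of Example 3.1 and $\rho(a,y)=a^2/(1+a^2)-ay$. Then $m=0$, and A1–A9, B1 and B2 hold. But the criterion in (1.2) is a bounded function plus a nonzero linear one, so it has no global minimizer.

## Appendix

We use Davydov's (1968) inequality in the following form. If $\xi$ is a function of the observations up to time $i$, and $\zeta$ is a function of those from time $i+j$ on, then
$$|\mathrm{cov}(\xi,\zeta)|\le12\,\alpha(j)^{1-2/s}\|\xi\|_s\|\zeta\|_s,\qquad2<s\le\infty.\tag{A.1}$$

**Proof of Lemma A.** We first bound variances. Put $\pi_n=h^{2d}$ under B1 and $\pi_n=h^d$ otherwise. For $j\ge2$, both $\mathbb EI_1I_{j+1}$ and $(\mathbb EI_1)^2$ are at most $C\pi_n$. Hölder's inequality and (A.1) give $\mathbb EV_1^2\le Ch^d$ and
$$|\mathrm{cov}(V_1,V_{j+1})|\le Ch^{2d/r}\min\{\pi_n,j^{-\theta}\}^{1-2/r},\qquad j\ge2.$$
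Split the sum over $j$ at $\pi_n^{-1/\theta}$. Since $\theta(1-2/r)>1$, the sum is at most $Ch^{2d/r}\pi_n^{1-2/r-1/\theta}$. This equals $Ch^{d(1-1/\theta)}$ if $\pi_n=h^d$. It is at most $Ch^d$ if $\pi_n=h^{2d}$, because $2/r+2/\theta<1$. Therefore
$$\mathrm{var}(V_1+\dots+V_k)\le Ck\kappa_nh^d\qquad\text{for all }k.\tag{A.2}$$

We may assume that $Nt\ge T\log n$, since otherwise the asserted bound exceeds one. Put $\ell=\lceil Nt/(T\log n)\rceil$ and $\Lambda=2T\ell$, so that $2Nt\le\Lambda\log n\le4Nt$. If $\ell>n$, then $|\sum_i(V_i-\mathbb EV_i)|\le\Lambda\le4Nt$ and we are done.

Otherwise, cut $\{1,\dots,n\}$ into at most $2n/\ell$ consecutive blocks of length $\ell$, the last possibly shorter. Let $\Lambda W_j$ be the sum of $V_i-\mathbb EV_i$ over block $j$. Then $|W_j|\le1$ and $\mathbb EW_j=0$. By (A.2) and $t\ge s_n$,
$$\sum_j\mathbb EW_j^2\le CN\kappa_n/\Lambda^2\le C\log n.$$

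Let $\mathcal F_j$ be generated by the observations in the first $j$ blocks, and be trivial for $j\le0$. Put
$$M_j=\mathbb E(e^{W_j}\mid\mathcal F_{j-2}),\qquad\Delta_j=|M_j-\mathbb Ee^{W_j}|.$$
Since $e^w\le1+w+w^2$ for $|w|\le1$, we have $\log M_j\le M_j-1\le\mathbb EW_j^2+\Delta_j$. By (A.1) with $s=\infty$,
$$\mathbb E\Delta_j=\mathrm{cov}\big(\mathrm{sign}(M_j-\mathbb Ee^{W_j}),\,e^{W_j}\big)\le C\alpha(\ell).$$

By successive conditioning, the product of $e^{W_j}/M_j$ over odd $j$ has mean one, and so does the product over even $j$. By Markov's inequality, both products are at most $n^{\theta+1}$ and $\sum_j\Delta_j\le1$, except on an event of probability at most
$$2n^{-\theta-1}+C\,\frac n\ell\,\alpha(\ell)\le Cn\ell^{-\theta-1}\le Cn\Big(\frac{T\log n}{Nt}\Big)^{\theta+1}.$$
Outside that event,
$$\sum_jW_j\le2(\theta+1)\log n+\sum_j\log M_j\le C\log n,$$
so $\sum_i(V_i-\mathbb EV_i)\le C\Lambda\log n\le CNt$. The same argument applies to $-V_i$. □

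**Proof of Lemma B.** This is the classical argument; see Evans and Gariepy (1992, Section 4.5). Fix $u\in B$. For almost every $w\in B$,
$$|R(w)-R(u)|\le2\delta\int_0^1\|\nabla R(u+s(w-u))\|\,ds.$$
Average over $w$, and write $\mathcal N=(|B|^{-1}\int_B\|\nabla R\|^q)^{1/q}$. The set $u+s(B-u)$ lies in $B$ and has volume $s^D|B|$. By Hölder's inequality, the average of $\|\nabla R\|$ over it is at most $s^{-D/q}\mathcal N$. Integrating over $s$ shows that $R(u)$ differs from the mean of $R$ on $B$ by at most $2q\delta\mathcal N/(q-D)$. The same holds for $R(v)$. □
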